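# Can We Tell When Skills Help? Undecidability and the Limits of Incompressibility Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Poesia and Solar-Lezama (2024) introduced two measures of difficulty for deterministic sparse-reward environments, one for learning and one for exploration. They bounded how far macroactions can reduce each measure and gave sufficient conditions under which all macroactions are harmful. We determine how far these results can be strengthened. Our main theorem is that no computable criterion decides whether macroactions can reduce exploration difficulty. This holds for finite, explicitly given environments with invertible transitions and a fixed number of actions. We also show that both quantitative bounds are optimal among efficient tests unless P = PSPACE. For learning, the incompressibility threshold is exactly where the question changes from trivial to PSPACE-complete. For exploration with termination probability $\delta$, the entropy bound is accurate to within $\log(1/\delta)$ under a mild condition, and improving this guarantee by any constant is PSPACE-hard.

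## 1 Introduction

A reinforcement learning (RL) agent with sparse rewards can be given *skills*, which execute several actions after one decision (Sutton et al., 1999). The simplest skills are *macroactions*, or fixed action sequences. They shorten some solutions, but they also enlarge the action space. One would therefore like to inspect an environment and tell whether any macroactions are worth adding.

Compression is a natural guide, and it underlies several methods for discovering and reusing skills (Jiang et al., 2022; Xu et al., 2026). Li et al. (2024) made this connection quantitative. They defined *$p$-learning difficulty* and *$p$-exploration difficulty*, found that these track the sample complexity of standard algorithms, and proved that macroactions cannot reduce them much when solutions are incompressible. These bounds can rule out an improvement, but they do not say when one exists. The authors present their work as a first step towards a characterization.

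Existing hardness results do not say whether such a characterization is possible. Choosing options that speed up value iteration is NP-hard (Jinnai et al., 2019), and choosing a dictionary that compresses given strings is NP-hard even to approximate (Kastreva et al., 2026; Bastan et al., 2026). Those problems involve a prescribed budget or target and have short certificates. The question here is whether *any* set of macroactions, of any size, is better than none. Appendix A compares the settings.

We make the following contributions.

- We show that the incompressibility threshold for learning is sharp. Above it, no macroaction helps. At every level below it, it is PSPACE-hard to tell whether one macroaction nearly attains the lower bound of Li et al. or all macroactions hurt (Section 3).
- We show that their entropy bound for exploration has the best worst-case accuracy achievable in polynomial time, unless P = PSPACE (Section 4).
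- We prove that it is undecidable whether macroactions can reduce exploration difficulty. Consequently, the number of macroactions needed for an improvement has no computable bound (Section 5).

Appendix B contains the proofs.

## 2 Preliminary Definitions

We use the model of Li et al. (2024), restricted to finite state spaces. Logarithms are natural.

**Definition 2.1.** A *deterministic sparse-reward MDP* (DSMDP) is a tuple $\mathcal M=(S,A_0,T,g)$ with goal $g\in S$ and transition function $T:(S\setminus\{g\})\times A_0\to S$. A *solution* to $s$ is a nonempty action sequence leading from $s$ to $g$. The DSMDP is *invertible* if, under each action, the goal and every solvable state have at most one predecessor.

Invertible DSMDPs are *solution-separable*: no sequence solves two different states. In our constructions, every unspecified transition leads to an absorbing dead state. We write $a=|A_0|$.

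**Definition 2.2.** A *macroaction* is a word over $A_0$ of length at least 2. A *library* $Z$ is a finite multiset of macroactions, and the augmented action space is $A_+=A_0\cup Z$. Each macroaction takes one time step. A macroaction that reaches $g$ before its last letter fails.

The last clause is the formal convention of Li et al. Under it, augmentation preserves invertibility.

**Definition 2.3.** Let $p$ be a distribution on solvable states, let $0\le\delta<1$, and put $\gamma=1-\delta$. Let $d_Z(s)$ be the length of a shortest solution to $s$ over $A_+$, and let
$$q_Z(s)=\sum_{\sigma\text{ solves }s}\left(\frac{\gamma}{|A_+|}\right)^{|\sigma|},$$
where $\sigma$ ranges over sequences from $A_+$. The *$p$-learning difficulty* and *$p$-exploration difficulty* are
$$J_{\rm learn}(Z)=|A_+|\,\mathbb E_{s\sim p}[d_Z(s)],\qquad J_{\rm explore}(Z)=\mathbb E_{s\sim p}[-\log q_Z(s)].$$

Thus $q_Z(s)$ is the success probability of a uniformly random agent that quits with probability $\delta$ before each step. We set $q_Z(g)=1$. For either measure $J$, a library *helps* if $J(Z)<J(\emptyset)$ and *hurts* if $J(Z)>J(\emptyset)$.

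**Definition 2.4.** With $\mathrm H$ denoting entropy, the *unmerged $p$-incompressibility* is
$$\mathrm{IC}=\sup_{0<\eta<1}\frac{\mathrm H[p]-\log\frac{1-\eta}{\eta}}{\mathbb E_{s\sim p}[d_\emptyset(s)]\,\log\frac{a}{1-\eta}}.$$

In all computational statements, the input is the full transition table together with a rational $p$. Solving the environment itself therefore takes polynomial time.

## 3 Limits of the Bound on Learning Difficulty

Let $a\ge3$. Since $x/\log x$ increases for $x\ge3$, Corollary 4.4 of Li et al. implies that every nonempty library in a solution-separable DSMDP satisfies
$$\frac{J_{\rm learn}(Z)}{J_{\rm learn}(\emptyset)}\ \ge\ \frac{\mathrm{IC}}{c_a},\qquad c_a:=\frac{a\log(a+1)}{(a+1)\log a}<1. \tag{1}$$
In particular, no library helps when $\mathrm{IC}\ge c_a$.

Incompressibility uses only an entropy and a mean distance, so one might expect to learn much more from the full transition table. In the worst case, an efficient algorithm cannot.

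**Theorem 3.1.** *Fix $a\ge3$, a rational $c\in(0,c_a)$, and $\varepsilon>0$ with $(1+\varepsilon)(c+\varepsilon)<c_a$. Consider invertible DSMDPs with $a$ base actions, $p$ uniform on its support, and $|\mathrm{IC}-c|\le\varepsilon$. It is PSPACE-hard to distinguish the following cases:*

- *(Yes) A library with one macroaction attains (1) within a factor $1+\varepsilon$.*
- *(No) Every nonempty library hurts learning.*

For small $c$, the macroaction in the first case reduces difficulty by an arbitrarily large constant factor. Taking $c$ near $c_a$ instead gives a sharp threshold.

**Corollary 3.2.** *Fix $a\ge3$ and $c'<c_a$. On invertible DSMDPs with $a$ base actions and $\mathrm{IC}\ge c'$, deciding whether some library helps learning is PSPACE-complete.*

## 4 Limits of the Bound on Exploration Difficulty

For $0<\delta<1$, define
$$J^*=\inf_Z J_{\rm explore}(Z),\qquad J_-=\mathrm H[p]-\log\frac{1-\delta}{\delta},\qquad J_+=J_-+\log\frac1\delta .$$
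Li et al. prove $J^*\ge J_-$ for solution-separable DSMDPs (their Theorem 5.2, with solution density at most 1). Using whole solutions as macroactions gives a simple converse.

**Lemma 4.1.** *Suppose $\mathcal M$ is solution-separable and every state in the support of $p$ has a solution of length at least 2. Then $J_-\le J^*\le J_+$.*

Since $\exp(J_{\rm explore})$ is the proxy for sample complexity, this interval corresponds to a factor of the effective horizon $1/\delta$. It is hard to locate $J^*$ any more precisely.

**Theorem 4.2.** *Fix a rational $\delta\in(0,1)$ and $0<\varepsilon<\frac12\log(1/\delta)$. Consider invertible DSMDPs that satisfy the hypothesis of Lemma 4.1, have $p$ uniform on its support, and have $|J_{\rm explore}(\emptyset)-J_+|\le\varepsilon$. It is PSPACE-hard to distinguish $J^*\le J_-+\varepsilon$ from $J^*\ge J_+-\varepsilon$.*

In the first case, macroactions deliver almost all the improvement that the entropy bound permits. In the second, no library improves on the base actions by more than $2\varepsilon$.

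**Corollary 4.3.** *Unless P = PSPACE, there is no $\varepsilon>0$ and polynomial-time algorithm that, on every input satisfying the hypothesis of Lemma 4.1, outputs an interval of length $\log(1/\delta)-\varepsilon$ containing $J^*$.*

## 5 Deciding Whether Macroactions Help Exploration

Theorems 5.6 and 5.7 of Li et al. give conditions under which every nonempty library hurts exploration. One might expect exhaustive search to supply an exact test, since only finitely many macroaction behaviors exist in a finite environment. However, each behavior can occur any number of times, and these multiplicities can encode arithmetic.

**Theorem 5.1.** *For every rational $\delta\in[0,1)$ there is an integer $a$ with the following property. Given a nonzero $\Phi\in\mathbb Z[x_1,\dots,x_9]$, one can compute a finite invertible DSMDP with $a$ base actions, and a rational $p$ supported on six states, such that:*

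- *If $\Phi$ has a zero in positive integers, then some library of distinct words helps exploration.*
- *Otherwise, every nonempty library hurts exploration.*

*For $\delta=1/2$, one can take $a=54$.*

By Matiyasevich's nine-unknowns theorem (Jones, 1982), no algorithm decides whether such a polynomial has a zero in positive integers.

**Corollary 5.2.** *For each $\delta$ and $a$ as in Theorem 5.1, the following hold for finite invertible DSMDPs.*

1. *Whether some library helps exploration is undecidable.*
2. *No computable function of the input length bounds the size of the smallest helpful library, when one exists.*
3. *The inputs on which every nonempty library hurts are not recursively enumerable.*

By the third statement, every sound system of mechanically checkable certificates misses some environment in which macroactions always hurt.

The main obstacle in the proof is that the reduction controls only the environment. It cannot prescribe the admissible macroactions, their number, or the value to be beaten. We use five start states to penalize all macroactions except those that duplicate certain base actions. Their self-loops are tuned so that balanced duplication, by any amount, leaves their difficulty *exactly* unchanged. A sixth start state then breaks the tie according to a polynomial in the multiplicities.

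The improvements in Theorem 5.1 can be very small. This is unavoidable, because small libraries are always nearly optimal.

**Theorem 5.3.** *Let $0<\delta<1$ and $0<\varepsilon\le1$. In any finite DSMDP, every library $Z$ can be replaced by a library $Z'$ with*
$$|Z'|=O\!\left(\frac{|S|^2+a}{\delta\varepsilon}\right),\qquad J_{\rm explore}(Z')\le(1+\varepsilon)J_{\rm explore}(Z).$$
*In particular, the problem in Theorem 4.2 is PSPACE-complete.*

Theorem 5.1 relies on the failure convention in Definition 2.2. Suppose instead that touching the goal during a macroaction counts as success, as in the experiments of Li et al. The library of all words of length $k\to\infty$ then replaces each discount $\gamma^{|\sigma|}$ in $q_\emptyset$ by $\gamma$. For $\delta>0$, it therefore helps whenever some state in the support of $p$ has a solution longer than one action.

## 6 Conclusion

The sufficient conditions of Li et al. for harmful exploration cannot be completed to a computable characterization. Unless P = PSPACE, no efficient test improves their threshold for learning or the worst-case accuracy of their bound for exploration. Stronger general guarantees will need assumptions beyond determinism and invertibility.

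These are worst-case results about the two difficulty measures, rather than about any particular RL algorithm. The number of base actions grows with the input in Theorem 4.2. We leave open whether Theorem 5.1 holds with two base actions.

## References

Bastan, A., He, X., Pavan, A., and Vinodchandran, N. V. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074, 2026.

Birget, J.-C., Margolis, S., Meakin, J., and Weil, P. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theoretical Computer Science*, 2000.

Chonev, V. Reachability in augmented interval Markov chains. arXiv:1701.02996, 2017.

Condon, A., Feigenbaum, J., Lund, C., and Shor, P. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago Journal of Theoretical Computer Science*, 1995.

Hatami, H. and Norin, S. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 2011.

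Ioannidis, Y. and Ramakrishnan, R. Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 1995.

Jiang, Y., Liu, E. Z., Eysenbach, B., Kolter, J. Z., and Finn, C. Learning options via compression. *NeurIPS*, 2022.

Jinnai, Y., Abel, D., Hershkowitz, D. E., Littman, M. L., and Konidaris, G. Finding options that minimize planning time. *ICML*, 2019.

Jones, J. P. Universal Diophantine equation. *Journal of Symbolic Logic*, 1982.

Junges, S., Katoen, J.-P., Pérez, G. A., and Winkler, T. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 2021.

Kastreva, V., Whittington, P., Komm, D., and Pimentel, T. Tokenisation is not in APX. arXiv:2611.34938, 2026.

Kozen, D. Lower bounds for natural proof systems. *FOCS*, 1977.

Li, Z., Poesia, G., and Solar-Lezama, A. When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. *ICML*, 2024. arXiv:2406.07897.

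Lipton, R. J. Efficient checking of computations. *STACS*, 1990.

Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

Savitch, W. J. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 1970.

Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.

Xu, Z., Feng, Y., Dineen, J., Shi, T., Zhao, J., and Zhou, B. Skill reuse as compression in agentic RL. arXiv:2605.31509, 2026.

## A Survey of Related Hardness Results

- **Options.** Jinnai et al. (2019) prove NP-hardness and inapproximability for selecting options, including in deterministic MDPs. Their planning time counts sweeps of value iteration. It does not charge for the larger action space, which is what lets macroactions hurt here.

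- **Tokenization.** Kastreva et al. (2026) and Bastan et al. (2026) prove nearly linear NP-hardness gaps for choosing a dictionary of prescribed size for given strings. In a DSMDP, a state can have infinitely many solutions. Our gates in Appendix B.2 repeat a block until some copy must lie within one action. Kastreva et al. use the same pigeonhole device.

- **Automata intersection.** Deciding whether given deterministic finite automata accept a common word is PSPACE-complete (Kozen, 1977). Birget et al. (2000) treat injective and inverse automata, and Condon et al. (1995) prove hardness of approximating the largest number that accept a common word. Lemma B.1 is the variant we need. We prove it by the standard technique of fingerprinting a computation history (Lipton, 1990).

- **Polynomials and undecidability.** Chonev (2017) and Junges et al. (2021) encode polynomials as reachability probabilities in acyclic Markov chains, as our sixth start state does. Their parameters are real, so their problems are decidable. Hilbert's tenth problem has been used to prove undecidability of counting inequalities by Ioannidis and Ramakrishnan (1995) and Hatami and Norin (2011). Undecidability of planning under partial observation (Madani et al., 2003) concerns a search over plans in a stochastic system. Here the dynamics are deterministic and the policy is always uniform.

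## B Proofs

### B.1 A Gap Version of Automata Intersection

An *injective automaton* has one start state and one end state, and each letter acts as a partial injection on its states. It accepts the words that lead from start to end.

**Lemma B.1.** *Given deterministic finite automata $D_1,\dots,D_r$ and an integer $\ell$ in unary, one can construct injective automata $V_1,\dots,V_\ell$ over $\{0,1\}$ in polynomial time such that:*

- *(Yes) If the $D_i$ accept a common word, so do the $V_j$.*
- *(No) Otherwise, each word is accepted by fewer than $r$ of the $V_j$.*

*Proof.* By adding an end marker and padding, we may assume that each $D_i$ is complete, has state set $[n]$, and has one accepting state. Let $\iota,\phi\in[n]^r$ be the vectors of initial and accepting states.

Choose a prime field $\mathbb F$ of size between $\max(n,\ell)$ and $2\max(n,\ell)$, and choose $\ell$ distinct elements of it. For each chosen $\alpha$, let $h_\alpha(y)=\sum_i y_i\alpha^{i-1}$. The automaton for $\alpha$ has states $u\in\mathbb F$ and $(x,i,u,v)$, where $x$ is an input letter, $0\le i\le r$, and $u,v\in\mathbb F$. It starts at $h_\alpha(\iota)$ and ends at $h_\alpha(\phi)$. Its transitions are
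$$u\xrightarrow{\ \mathrm{open}_x\ }(x,0,u,0),\qquad (x,r,0,v)\xrightarrow{\ \mathrm{close}_x\ }v,$$
$$(x,i-1,u,v)\xrightarrow{\ y\ }\big(x,\,i,\,u-y\alpha^{i-1},\,v+D_i(y,x)\alpha^{i-1}\big)\qquad(y\in[n]).$$
Each letter acts injectively.

An accepted word is a sequence of rounds, each specifying a letter $x$ and a claimed vector of current states. The automaton checks that each claimed vector has the same fingerprint $h_\alpha$ as the successor vector from the previous round, or as $\iota$ in the first round. At the end it compares the last successor vector, or $\iota$ if there were no rounds, with $\phi$.

A truthful transcript of a common word passes for every $\alpha$. If there is no common word, then in every transcript some comparison involves two different vectors. Every accepting $\alpha$ is then a root of one nonzero polynomial of degree below $r$.

To pass to a binary alphabet, give the letters codes of equal length. Attach to every state an outgoing prefix tree and an incoming suffix tree of the codes. For each transition $s\xrightarrow{y}s'$, identify the leaf for $y$ in the outgoing tree of $s$ with the leaf for $y$ in the incoming tree of $s'$. Injectivity makes these identifications one-to-one. The result is injective and reads each old letter as its code written twice. ∎

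### B.2 Proofs for Section 3

*Proof of Theorem 3.1.* We reduce from automata intersection. Let $A_0=\{0,\dots,a-1\}$ and fix an integer $M>2/\varepsilon$. Choose the least $n$ for which $\ell=(a+1)^{Mn}$ exceeds both $r^2$ and a sufficiently large constant, and apply Lemma B.1. Put
$$t=\lceil\log_a\ell\rceil,\qquad L=\lceil t/c\rceil,\qquad R=L+3.$$
Asymptotic notation refers to $\ell\to\infty$ with $a,c,M$ fixed.

**Gated routes.** Let $z$ be a formal symbol. A *plan* is a string
$$z\,x_1\,z\,x_2\cdots z\,x_n\,z,\qquad x_i\in(A_0\cup\{z\})^M.$$
There are $\ell$ plans. Replace every $z$ by $\star\,2^M0$ to obtain distinct strings $s_1,\dots,s_\ell$. None of them contains $2^{M+1}$. None is a proper suffix of another, because all plans have the same length.

Create a state for each distinct suffix of these strings, with the empty suffix as the goal. Let $p$ be uniform on $s_1,\dots,s_\ell$. For $x\in A_0$, action $x$ leads from the suffix $xv$ to $v$.

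Join each suffix $\star v$ to $v$ by a *gate*. This consists of $R-1$ fresh copies of one automaton, placed in series using $R$ edges labeled 2. These edges lead from $\star v$ to the first start state, from each end state to the next start state, and from the last end state to $v$. The gate leaving $s_j$ uses $V_j$. All other gates use $V_1$.

**Direct routes.** Write $j-1$ with $t$ digits in base $a$, repeat these digits periodically, and let $y_j$ be the first $L$ symbols. Create a state for each distinct nonempty suffix of the words $y_j1$, again with transitions that delete the first letter. Let action 0 lead from $s_j$ to $y_j1$.

The construction has polynomial size. To check invertibility, note that the target $v$ of a gate begins with $2^M$. Hence $2v$ is not a state, and the gate supplies the only 2-edge into $v$. The goal has one incoming 0-edge and one incoming 1-edge. The $y_j$ are distinct because $L\ge t$, so each state $y_j1$ has one incoming edge. All remaining edges lie in suffix trees or gates, where injectivity is immediate.

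**Incompressibility.** Crossing a gate takes at least $R$ base actions. So $d_\emptyset(s_j)=L+2$ and $J_{\rm learn}(\emptyset)=a(L+2)$. With $x=-\log(1-\eta)$, the quotient in Definition 2.4 is
$$\frac{\log\ell+\log\eta+x}{(L+2)(\log a+x)}.$$
This is at most $\log\ell/((L+2)\log a)$, since $\ell\ge a$. The choice $\eta=1/L$ attains that value up to a factor $1-o(1)$. Therefore
$$\mathrm{IC}=(1-o(1))\frac{\log\ell}{(L+2)\log a}=c+o(1).$$

**Yes case.** Let $w$ be accepted by all $V_j$, and interpret $z$ as the macroaction $2(w2)^{R-1}2^M0$. Every plan then solves its start state, so
$$J_{\rm learn}(\{z\})\le(a+1)\big(n(M+1)+1\big)=\Big(1+\frac1M+o(1)\Big)\frac{(a+1)\log\ell}{\log(a+1)}.$$
Dividing by $a(L+2)$ gives at most $(1+\varepsilon)\mathrm{IC}/c_a$.

**No case.** Let $K=|A_+|\ge a+1$. If $K>a(L+2)$, the library hurts because all distances are at least 1. So assume $K\le a(L+2)$.

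Call $j$ *exceptional* if $V_j$ accepts the subword between the first two 2's of some macroaction. At most $Kr=o(\ell)$ indices are exceptional.

Suppose a solution to $s_j$ enters its gate and uses fewer than $R$ actions. Then one action crosses two of that gate's 2-edges. The first two 2's of this action enclose a full traversal of $V_j$, so $j$ is exceptional. Thus, for every other $j$, a shortest solution is a factorization of $0y_j1$ into actions. Fix one such factorization for each of these $j$.

Cut $y_j$ into its $O(1)$ periods, the last possibly incomplete. Call them blocks, and let their lengths be $t_i\le t$. Any given word is the $i$th block for at most a fraction $a^{t-t_i}/\ell\le a^{1-t_i}$ of the indices.

Suppose at most $k\ge0$ actions of the factorization lie entirely inside block $i$. Then the block consists of at most $k$ actions, preceded and followed by a possibly empty subword of an action of length at most $L+2$. The number of such words is at most
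$$2K^k\big(K(L+3)^2\big)^2\le K^kL^7$$
for large $L$. Take $k=(t_i\log a-8\log L)/\log K$. The event then holds for at most a fraction $a/L$ of the indices, and it is impossible if $k<0$.

Summing over blocks, all but $o(\ell)$ indices satisfy $d_Z(s_j)\ge(L\log a-O(\log L))/\log K$. Uniformly in $Z$, we obtain
$$J_{\rm learn}(Z)\ge(1-o(1))\frac{K}{\log K}L\log a\ge\frac{1-o(1)}{c_a}J_{\rm learn}(\emptyset)>J_{\rm learn}(\emptyset).\qquad∎$$

*Proof of Corollary 3.2.* Hardness follows by choosing $c$ between $\max(c',0)$ and $c_a$, with $\varepsilon$ small.

For membership, a helpful library satisfies $|A_+|<J_{\rm learn}(\emptyset)\le a|S|$. Guess each macroaction letter by letter, storing only the partial map it induces on $S$. Then compute all distances. This uses nondeterministic polynomial space, which equals PSPACE (Savitch, 1970). ∎

### B.3 Proofs for Section 4

*Proof of Lemma 4.1.* The lower bound is that of Li et al. For the upper bound, choose a solution of length at least 2 for each $s$ in the support of $p$, and include it $\lceil kp(s)\rceil$ times. As $k\to\infty$, we have $\liminf q_Z(s)\ge\gamma p(s)$. Hence $J^*\le\mathrm H[p]-\log\gamma=J_+$. ∎

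*Proof of Theorem 4.2.* Take disjoint automata $V_1,\dots,V_\ell$ from Lemma B.1. Add states $s_0,\dots,s_\ell$ and $e_0,\dots,e_\ell$, with $s_0=g$. Let $p$ be uniform on $s_1,\dots,s_\ell$. Besides 0 and 1, there are the following actions:

- $\mathtt{in}$ leads from $s_j$ to the start of $V_j$, for $j\ge1$.
- $\mathtt{out}$ leads from the end of $V_j$ to $e_j$, for $j\ge1$.
- $\mathtt{rot}$ leads from $e_j$ to $e_{j+1 \bmod (\ell+1)}$, for $j\ge0$.
- $\mathtt{back}$ leads from $e_j$ to $s_j$, for $j\ge0$.
- For each $j\ge1$, action $f_j$ leads from $s_j$ to $g$ and from the start of $V_j$ to $e_0$.

The DSMDP is invertible, has $\ell+6$ actions, and has $J_+=\log(\ell/\gamma)$. The word $\mathtt{in}\,f_j\,\mathtt{back}$ solves $s_j$, so Lemma 4.1 applies. At most four actions avoid death at the start of $V_j$. Therefore
$$\frac{\gamma}{\ell+6}\le q_\emptyset(s_j)\le\frac{\gamma}{\ell+6}\Big(1+\frac4{\ell+6}\Big)\le\frac\gamma\ell,$$
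and $|J_{\rm explore}(\emptyset)-J_+|\le6/\ell$.

**Yes case.** Let $w$ be accepted by all $V_j$. Take $k$ copies of each word $\mathtt{in}\,w\,\mathtt{out}\,\mathtt{rot}^i\,\mathtt{back}$, for $0\le i\le\ell$. A random macroaction sends $s_j$ to a uniform element of $\{s_0,\dots,s_\ell\}$. Since $\gamma<1$, success probabilities are continuous in the action probabilities. So as $k\to\infty$, $q_Z(s_j)$ tends to the solution of $q=\gamma(1+\ell q)/(\ell+1)$, which is $\gamma/(1+\delta\ell)$. Hence
$$J^*\le J_-+\frac1{\delta\ell}.$$

**No case.** A nonempty word leading from $s_i$ into $\{s_1,\dots,s_\ell\}$ begins with either $\mathtt{in}\,w\,\mathtt{out}$ or $\mathtt{in}\,w\,f_i$, where $w$ is binary. In the first case $V_i$ accepts $w$. Each word therefore does this for at most $r$ indices $i$. Fix any library, and let $P$ be the transition matrix of the uniform policy, stopped at the goal. Averaging over action sequences gives
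$$\sum_{i,j\ge1}P^t(s_i,s_j)\le r\qquad(t\ge1). \tag{2}$$

Solution-separability gives $\sum_{j\ge1} q_Z(s_j)\le\sum_{t\ge1}\gamma^t\le1/\delta$. So the set $B=\{s_j:j\ge1,\ q_Z(s_j)\le\ell^{-1/2}\}$ omits at most $\sqrt\ell/\delta$ start states.

Consider the solutions from $B$ that never return to $B$ at the end of an action. By solution-separability, each belongs to one state and none is a proper suffix of another. By Kraft's inequality, they contribute at most $\gamma$ to $\sum_{s\in B}q_Z(s)$. By (2), the remaining solutions contribute at most
$$\sum_{t\ge1}\gamma^t\sum_{s,s'\in B}P^t(s,s')\,q_Z(s')\le\frac{\gamma r}{\delta\sqrt\ell}.$$
Now use $\log x\le x-1$ on $B$, and $q_Z\le\gamma$ elsewhere:
$$\begin{aligned}J_+-J_{\rm explore}(Z)&=\frac1\ell\sum_{j\ge1}\log\frac{\ell\,q_Z(s_j)}{\gamma}\\&\le1+\frac{r}{\delta\sqrt\ell}-\frac{|B|}{\ell}+\frac{\ell-|B|}{\ell}\log\ell\ \le\ \frac{r+1+\log\ell}{\delta\sqrt\ell}.\end{aligned}$$
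A value of $\ell$ polynomial in $r$ makes all three errors at most $\varepsilon$. ∎

*Proof of Corollary 4.3.* Apply Theorem 4.2 with error $\varepsilon/3$. An interval of the stated length would distinguish its two cases. ∎

### B.4 Proofs for Section 5

*Proof of Theorem 5.1.*

**Step 1: The actions.** Choose a multiple $a$ of 3 such that
$$f=\frac{(3-\gamma)a}{9}$$
is an integer at least 13. For $\delta=1/2$, take $a=54$ and $f=15$. Since $\gamma>0$, we have $f<a/3$.

Partition $A_0$ into equal sets $L_0,L_1,L_2$, with indices taken modulo 3. Choose $F_i\subset L_{i+1}$ of size $f$, and put $F=F_0\cup F_1\cup F_2$. Fix $u\in L_1\setminus F_0$. Write
$$F_0=\{h,t\}\cup B,\qquad B=\{b_0,\dots,b_{n-1}\},\qquad n=f-2\ge11.$$
The five *cells* $\{h\},\{t\},B,F_1,F_2$ partition $F$. Give cell $C$ the weight $w_C=|C|/(3f)$.

**Step 2: The polynomial.** Associate a variable $x_i$ with $b_i$ and a variable $x_u$ with $u$. Put $\Sigma=x_0+\dots+x_{n-1}$. Let $k=\max(1,\deg\Phi)$ and $\hat\Phi=x_0^k\,\Phi(x_1/x_0,\dots,x_9/x_0)$. Write $\|\cdot\|$ for the sum of the absolute values of a polynomial's coefficients. Define
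$$Q=(\Sigma-nx_0)\big(x_0^{2k}-2\hat\Phi^2\big)+5n\|\Phi\|^2(x_u-x_0)\Sigma^{2k}.$$
This is homogeneous of degree $2k+1$.

Evaluate $Q$ at positive integers with $x_u=1$. If $x_0=1$, then
$$Q=(\Sigma-n)\big(1-2\Phi(x_1,\dots,x_9)^2\big). \tag{3}$$

If $x_0\ge2$, we claim that $Q<0$. When $\Sigma\ge nx_0$, the first summand of $Q$ is at most $\Sigma x_0^{2k}\le x_0\Sigma^{2k}$. When $\Sigma<nx_0$, it is at most $2nx_0\|\Phi\|^2\Sigma^{2k}$. The second summand is at most $-\frac52nx_0\|\Phi\|^2\Sigma^{2k}$, which proves the claim.

Since $\Sigma\ge n$, we conclude:

> $(\ast)$ If $\Phi$ has no zero in positive integers, then $Q\le0$ at all these points, and $Q<0$ whenever $\Sigma>n$.

Let $\Lambda=2\|Q\|$. Every monomial of $Q$ containing $x_u$ has a positive coefficient, and every other monomial of degree $2k+1$ occurs in $\Sigma^{2k+1}$. So we can write
$$\Lambda\Sigma^{2k+1}+Q=\mu_1+\dots+\mu_M \tag{4}$$
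as a sum of monic monomials, with repetitions. Order the factors of each $\mu_j$ and regard it also as a word over $B\cup\{u\}$.

**Step 3: The environment.** Every state other than the goal and the dead state has a *type* $i\in\{0,1,2\}$. At a state of type $i$, every letter of $L_i$ is a self-loop and every letter of $L_{i+2}$ is fatal. The remaining specified edges have labels in $L_{i+1}$ and lead to states of type $i$ or to the goal.

For each cell $C\subseteq F_i$, create a state $s_C$ of type $i$. Every letter of $C$ leads from $s_C$ to the goal.

All further states have type 0. Let $c_j=h^{j-1}th^{M-j}$ for $1\le j\le M$. Build the prefix tree of the $c_j$, directed away from a new root $s_*$. Build their suffix tree, directed towards the root $s_{\{h\}}$. For each $j$, join the two leaves corresponding to $c_j$ by a fresh path spelling $\mu_j$.

Apart from the dead state, every state has at most one incoming edge with each label. So the DSMDP is invertible. Ignoring self-loops, the paths from $s_*$ to the goal spell exactly the words
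$$c_j\,\mu_j\,c_j\,h\qquad(1\le j\le M).$$
Set $\nu_{\{h\}}=2M-1$, $\nu_{\{t\}}=2$, $\nu_B=2k+1$, and $\nu_{F_1}=\nu_{F_2}=0$. Each of these paths has length $D=\sum_C\nu_C$.

Define the rational constants
$$\lambda=3fD,\qquad E=D\,5^\lambda\gamma^{-D},\qquad \kappa=\frac1{3(\lambda+E)}.$$
Since $w_C\ge1/(3f)$, we have $\nu_C\le\lambda w_C$, and hence $w_C-\kappa\nu_C>0$. With $W>0$ the normalizing constant, set
$$p(s_C)=\frac{w_C-\kappa\nu_C}{W},\qquad p(s_*)=\frac\kappa W.$$

**Step 4: Success probabilities under an arbitrary library.** Fix $Z$. Call a macroaction *regular* if, for some $i$, it consists of one or more letters of $L_i$ followed by one letter of $F_i$. At states of type $i$, such a macroaction acts exactly as its last letter. At states of the other two types it fails, because it contains a fatal letter.

For $b\in A_0$, let $m_b$ be one plus the number of regular macroactions in $Z$ ending in $b$. In particular, $m_u=1$. Put
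$$N=|A_+|-\frac{\gamma a}{3}=3f+|Z|,\qquad\theta_b=\frac{m_b}{N},\qquad\theta_C=\sum_{b\in C}\theta_b.$$
The second expression for $N$ is the reason for our choice of $f$. If $Z$ has $\beta N$ irregular macroactions, it gives
$$\sum_C\theta_C=1-\beta.$$

At a state $s$ of type $i$, condition on the first action and move the $a/3$ base self-loops to the left side. This yields
$$q_Z(s)=\gamma\sum_{b\in L_{i+1}}\theta_b\,q_Z(T(s,b))+\frac\gamma N\sum_{z\text{ irregular}}q_Z(T(s,z)), \tag{5}$$
where a failed macroaction contributes zero.

At a state $s_C$ of type $i$, the only irregular macroactions that avoid failure and death are words entirely over $L_i$. Let there be $\beta_iN$ of these, so that $\beta_0+\beta_1+\beta_2\le\beta$. Equation (5) gives
$$q_Z(s_C)=\frac{\gamma\theta_C}{1-\gamma\beta_i}. \tag{6}$$

Next define
$$G=\Lambda\gamma^D\prod_C\theta_C^{\nu_C},\qquad\psi=\frac{Q(m)}{\Lambda\,\Sigma(m)^{2k+1}}\in\Big[-\frac12,\frac12\Big].$$
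Give each non-loop edge labeled $b$ the weight $\gamma\theta_b$. By (4) and homogeneity, the loop-free paths from $s_*$ to the goal have total weight $G(1+\psi)$.

The last term of (5) is at most $\beta$. Also, $\sum_{b\in F_0\cup\{u\}}\theta_b\le(N-2f+1)/N\le1$. By induction on the distance $j$ from a type-0 state to the goal, its success probability exceeds its total path weight by at most $j\beta$. Thus
$$q_Z(s_*)\le G(1+\psi)+D\beta,\quad\text{with equality if }\beta=0. \tag{7}$$

**Step 5: Comparison with the empty library.** For $Z=\emptyset$ we have $\beta=0$ and $\theta_C=w_C$, and (3) gives $\psi=0$. For general $Z$, put
$$X=\sum_Cw_C\log\frac{w_C}{\theta_C},\qquad\Delta=W\big(J_{\rm explore}(\emptyset)-J_{\rm explore}(Z)\big).$$
Jensen's inequality gives
$$X\ge-\log(1-\beta)\ge\beta. \tag{8}$$
Moreover, $X=0$ exactly when $\theta_C=w_C$ for every cell.

Substitute (6) into the definition of $\Delta$. The terms $\kappa\nu_C\log(\theta_C/w_C)$ coming from $s_C$ and $s_*$ cancel, leaving
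$$\Delta=-X-\sum_C(w_C-\kappa\nu_C)\log(1-\gamma\beta_{i(C)})+\kappa\log\frac{q_Z(s_*)}{G}, \tag{9}$$
where $i(C)$ is the type of $s_C$. In particular,
$$X=0\quad\Longrightarrow\quad\Delta=\kappa\log(1+\psi). \tag{10}$$

**Step 6: A zero gives a helpful library.** Suppose $\Phi(x_1,\dots,x_9)=0$ in positive integers, and choose a large integer $\tau\ge2$. Set $m_{b_0}=1$ and $m_{b_i}=x_i$ for $1\le i\le9$. Since $n\ge11$, we can choose the remaining multiplicities in $B$ to be positive integers with $\Sigma(m)=\tau n$. Set $m_b=\tau$ for $b\in F\setminus B$.

To realize these values, fix a letter $y_i\in L_i$ for each $i$. For each $b\in F_i$, include the distinct words $y_i^jb$ for $1\le j<m_b$. Then $N=3f\tau$ and $\theta_C=w_C$ for all $C$, so $X=0$. By (3), $Q(m)=(\tau-1)n>0$. Equation (10) gives $\Delta>0$.

**Step 7: Without a zero, every nonempty library hurts.** Suppose $\Phi$ has no zero in positive integers, and let $Z\ne\emptyset$. By $(\ast)$, $\psi\le0$.

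If $X=0$, then $\Sigma(m)=N\theta_B=Nn/(3f)>n$. So $\psi<0$ by $(\ast)$, and (10) gives $\Delta<0$.

Now let $X>0$. The cells of each type have total weight $1/3$. Hence the middle term of (9), including its sign, is at most
$$-\frac13\sum_i\log(1-\gamma\beta_i)\le-\frac13\log(1-\beta)\le\frac X3.$$
A distribution on five points has entropy at most $\log5$, so $\prod_C\theta_C^{w_C}\ge e^{-X}/5$. Since $\theta_C\le1$, $\nu_C\le\lambda w_C$ and $\Lambda\ge1$, it follows that
$$G\ge\gamma^D\big(e^{-X}/5\big)^\lambda.$$
By (7) and (8),
$$\log\frac{q_Z(s_*)}{G}\le\log\big(1+E\beta e^{\lambda X}\big)\le\lambda X+E\beta\le(\lambda+E)X.$$
The last term of (9) is therefore at most $X/3$. Altogether, $\Delta\le-X/3<0$. ∎

*Proof of Corollary 5.2.* The first statement follows from Theorem 5.1 and the nine-unknowns theorem.

For the second, note that the finitely many partial maps induced by macroactions can be computed. So we can enumerate the behaviors of all libraries up to any given size. For each one, the probabilities $q_Z(s)$ are computable rationals. Since $p$ is rational, comparing difficulties reduces to comparing products of integer powers of rationals. A computable size bound would therefore contradict the first statement.

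For the third, the polynomials with a positive zero are recursively enumerable. An enumeration of the inputs on which every nonempty library hurts would also enumerate the polynomials without one. This would contradict the nine-unknowns theorem. ∎

*Proof of Theorem 5.3.* Let $n=|S|^2+1$ and $k=\lceil(n+a)/(\delta\varepsilon)\rceil$. We may assume $|Z|>k$.

Let $T_z$ be the 0/1 transition matrix of an action $z$, with zero rows at the goal and wherever $z$ fails. By Carathéodory's theorem, the average $\bar T$ of these matrices over $Z$ is a convex combination $\sum_i\lambda_iT_{z_i}$ of at most $n$ of them. Let $Z'$ contain $\lceil k\lambda_i\rceil$ copies of $z_i$, so that $|Z'|\le k+n$.

The uniform-policy matrices $P$ and $P'$ for $Z$ and $Z'$ satisfy, entrywise,
$$P'\ge\frac{\sum_{b\in A_0}T_b+k\bar T}{a+k+n}\ge\frac{k}{a+k+n}P\ge e^{-\delta\varepsilon}P\ge\gamma^\varepsilon P.$$
Let $\tau$ be the time to reach the goal from $s$ under $P$, with $\tau=\infty$ on failure. By Jensen's inequality,
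$$q_{Z'}(s)\ge\mathbb E\big[\gamma^{(1+\varepsilon)\tau}\big]\ge\big(\mathbb E[\gamma^\tau]\big)^{1+\varepsilon}=q_Z(s)^{1+\varepsilon}.$$
Taking logarithms and averaging proves the bound.

Finally, $J^*\le J_{\rm explore}(\emptyset)\le|S|\log(a/\gamma)$. For fixed $\delta$, libraries of polynomial size therefore approximate $J^*$ within any fixed additive error. We can guess their partial maps as in the proof of Corollary 3.2 and compute $q_Z$ by solving a linear system. This places the problem of Theorem 4.2 in PSPACE. ∎
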